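\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{A Deterministic Algorithm for Maximizing Submodular Functions with Linearly Many Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski and Mor gave a deterministic $(\frac25-\epsilon)$-approximation for maximizing a non-negative submodular function on $m$ elements. Buchbinder and Feldman [SODA'16] then reached the optimal ratio $\frac12$ deterministically, by solving linear programs whose coefficients are marginal values of the function.

We show that one can come arbitrarily close to the optimal ratio with no random bits, no function values, and a linear number of queries. For every fixed $\epsilon>0$, our deterministic algorithm finds a $(\frac12-\epsilon)$-approximation after $O(m)$ questions of the form ``is $f(S)\ge f(T)$?''. Linearly many comparisons are necessary for every constant ratio above $\frac14$, even with randomization. Hence the comparison complexity of every ratio strictly between $\frac14$ and $\frac12$ is $\Theta(m)$.
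\end{abstract}

\section{Introduction}

Let $M$ be a set of $m\geq 1$ elements, and write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$. A function $f:2^M\to\mathbb R$ is \emph{submodular} if
$$f(S+u)-f(S)\ \ge\ f(T+u)-f(T)\qquad\text{whenever } S\subseteq T\subseteq M-u .$$
We study the problem of maximizing a non-negative submodular function over all subsets of $M$, and we denote a maximizer by $OPT$. Finding a maximum cut in a graph or in a digraph is a special case.

The function is usually accessed by \emph{value queries}, which return the number $f(S)$. In this model Feige, Mirrokni and Vondr\'ak \cite{FMV} obtained a deterministic $(\frac13-\epsilon)$-approximation by local search. They also proved that any constant ratio above $\frac12$ takes exponentially many queries. The randomized double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz \cite{BFNS} attains $\frac12$. Dobzinski and Mor \cite{DM} composed local maxima recursively and raised the deterministic ratio to $\frac25-\epsilon$, with $O(\frac1\epsilon m^2\log m)$ queries.\footnote{This is the bound in their Section 2. Their introduction states it with $m$ in place of $m^2$.} Buchbinder and Feldman \cite{BF} derandomized double greedy. They get ratio $\frac12$ with $O(m^2)$ value queries, and a variant of their algorithm gets $\frac12-\epsilon$ with $O(m/\epsilon)$.

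A local maximum can be recognized by comparing sets. Double greedy needs more: it divides a marginal value at one set by a sum of marginal values at two distant sets. Its derandomization also averages such values over many sets. In this paper the algorithm may only make \emph{comparisons}: given $S$ and $T$, it learns whether $f(S)\ge f(T)$. Two value queries simulate a comparison, but a comparison reveals only one bit.

Comparisons were used for learning submodular functions in \cite{BVW}, and for minimizing symmetric ones in \cite{FW}. Cohen-Addad et al.\ \cite{CA} studied them for linear objectives and raised the question for submodular objectives. For our problem, Graur, Gupta, Pittu and Svensson \cite{GGPS} show that $m$ comparisons give a \emph{randomized} $(\sqrt2-1)$-approximation. The universal families of Adamczyk, Ueltzen and Vondr\'ak \cite{AUV} give a deterministic $(\frac14-\epsilon)$-approximation with $m^{O(\epsilon^{-2}\log(1/\epsilon))}$ comparisons. Submodular maximization by comparisons is also the subject of the recent preprint \cite{CG}, which is based on continuous greedy. Its theorems were not available to us, and we claim no priority for the ratio $\frac12-\epsilon$ in this model as such. Our contribution is to reach it deterministically and with the optimal, linear, number of comparisons:

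\begin{theorem}\label{thm-intro}
For every $\epsilon>0$, a $(\frac12-\epsilon)$-approximation to the maximum of a non-negative submodular function can be found deterministically with $2^{\poly(1/\epsilon)}\cdot m$ comparisons and no other access to the function.
\end{theorem}

Taking $\epsilon=\frac1{20}$, say, improves on \cite{DM} in the ratio, in the number of queries and in the type of queries. For fixed $\epsilon$, the theorem gives the guarantee of the linear-query variant of \cite{BF} while reading only $O(m)$ bits about $f$. The constant $\frac12$ cannot be raised \cite{FMV}, and Section \ref{sec-lower} shows that the dependence on $m$ cannot be lowered.

The algorithm explores a small tree of partial solutions. In outline:
\begin{enumerate}
\item Decide a few elements so that the sum of the marginal values becomes bounded.
\item\label{sk2} Using ranks alone, form a few bundles. Within a bundle, the gain from accepting an element and the gain from rejecting it have nearly the same ratio for all elements. This ratio stays unknown.
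\item\label{sk3} Branch on accepting or rejecting each bundle as a whole. Repeat Steps \ref{sk2} and \ref{sk3} until the marginal values are negligible.
\item Recurse on the elements that were set aside along the way. Their number eventually falls much faster than the tree grows.
\end{enumerate}

Several ingredients are borrowed. The partial solutions and the potential function are those of double greedy \cite{BFNS}, with weights as in \cite{Qi,BF24}. Bounding the sum of the marginal values, and charging errors to its decrease, comes from the parallel algorithms of \cite{CFK,ENV}. Our rank buckets are Birg\'e's partition for monotone densities \cite{Birge}. The first step combines the round-robin rule of fair division (see \cite{Car}) with the use of disjoint greedy solutions as in \cite{GRST}.

We do not know whether polynomially many comparisons suffice for ratio exactly $\frac12$, or whether the dependence on $1/\epsilon$ can be made polynomial. Both are possible with value queries.

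\section{A $(\frac12-\epsilon)$-Approximation Algorithm}

Subsection \ref{sub-warm} sets up notation and explains the main idea informally. The algorithm appears in Subsection \ref{sub-alg}, and the remaining subsections analyze it. Throughout, $V=f(OPT)$, $0<\epsilon\le\frac12$, $x^+=\max(x,0)$, and logarithms are binary. Given numbers $x_u$, we write $x(T)=\sum_{u\in T}x_u$.

\subsection{Warm-Up: Deciding Many Elements with One Bit}\label{sub-warm}

A \emph{state} is a pair $(X,Y)$ with $X\subseteq Y\subseteq M$. The elements of $Y\setminus X$ are \emph{free}. To \emph{accept} a set $T$ of free elements is to replace $X$ by $X\cup T$, and to \emph{reject} it is to replace $Y$ by $Y\setminus T$. For a set $T$ of free elements and a free element $u$, let
$$A(T)=f(X\cup T)-f(X),\qquad B(T)=f(Y\setminus T)-f(Y),$$
$$a_u=A(\{u\}),\qquad b_u=B(\{u\}),\qquad c_u=a_u+b_u .$$
Let $\opt(X,Y)=\max\{f(S):X\subseteq S\subseteq Y\}$, and let $S^*$ denote a set attaining it.

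The quantity $f(X)+f(Y)+2\opt(X,Y)$ is at least $2V$ at the state $(\emptyset,M)$, and it equals $4f(X)$ when $X=Y$. So we get a $\frac12$-approximation if we never let it drop. Suppose that all elements of a set $J$ have the same marginal values $a,b>0$, and that $A$ and $B$ are additive on $J$. Let $\theta=|J\cap S^*|/|J|$. By submodularity, accepting $J$ changes our quantity by at least $|J|(a-2(1-\theta)b)$, and rejecting $J$ changes it by at least $|J|(b-2\theta a)$. Since
$$a\bigl(a-2(1-\theta)b\bigr)+b\bigl(b-2\theta a\bigr)=(a-b)^2\ge0,$$
one of the two moves loses nothing. We can try both, and we need not know $a$, $b$ or $\theta$.

Comparisons can rank the elements by $a_u$ and by $b_u$, and elements of similar rank typically have similar marginal values. Two difficulties remain. First, $A$ and $B$ need not be additive. We will choose the elements so that a large failure of additivity forces a large drop in the marginal values of the other elements, and such a drop cannot happen often. Second, the ranks range over logarithmically many scales, and we cannot afford to branch on each pair of scales. However, the calculation above only needs the pairs $(a_u,b_u)$ to be proportional. We therefore treat each class of similar elements as a single item, rank these items in turn, and merge the similar ones.

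\subsection{The Algorithm}\label{sub-alg}

\begin{definition}
Fix $0<\eta\le\frac14$. Let $r_0=0$ and $r_{j+1}=r_j+1+\lfloor\eta r_j\rfloor$. To \emph{bucket} a collection of items by a key, rank them $1,2,\dots$ in non-increasing order of the key. Bucket $j$ consists of the items whose rank lies in $(r_j,r_{j+1}]$.
\end{definition}

Ties and other arbitrary choices are resolved by a fixed rule. The algorithm runs in \emph{phases}. A phase receives a state with $n$ free elements and integers $k\ge2$ and $G\ge4$. It uses the parameters
$$\eta=k^{-2},\qquad g=k^4,\qquad R=6k^5,\qquad t=\frac n{4RG}.$$
Within a phase, a \emph{branch} consists of a state, a set $W$ of \emph{active} free elements, and a set of \emph{postponed} free elements. An element leaves $W$ when it is accepted, rejected or postponed. Postponed elements stay free until the phase ends. The next two procedures replace a branch by several children.

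\subsubsection*{Draft:}
\begin{enumerate}
\item Cut $W$ into piles of $8kG$ elements, the last pile possibly smaller. Set $D_1=\dots=D_k=\emptyset$.
\item Process the piles one at a time. Players $1,\dots,k$ take turns cyclically until the pile is empty. On its turn, player $j$ draws from the pile an element $u$ maximizing $f((X\cup D_j)+u)$. It adds $u$ to $D_j$ if $f((X\cup D_j)+u)>f(X\cup D_j)$. In either case $u$ leaves the pile.
\item Create $k$ children. In child $j$, accept $D_j$, and postpone every other element that was among the first $k$ drawn from its pile. The rest of $W$ stays active.
\end{enumerate}
The \emph{mirrored draft} is the same procedure with $f(Y\setminus T)$ in place of $f(X\cup T)$ for every $T$, and with $D_j$ rejected instead of accepted.

\subsubsection*{Round:}
\begin{enumerate}
\item\label{st-sign} Delete from $W$, without postponing it, every $u$ with $a_u\le0$ or $b_u\le0$.
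\item\label{st-cell} Bucket $W$ by $a_u$, and separately by $b_u$. A \emph{cell} is a non-empty intersection of an $a$-bucket and a $b$-bucket. In both bucketings, postpone every bucket $j$ with $r_{j+1}\le t$. Cut each remaining cell into \emph{groups} of exactly $2g+1$ elements, and postpone the at most $2g$ elements left over.
\item\label{st-pick} Set $D=\emptyset$ and process the groups one at a time. Rank the elements $u$ of the group by $A(D+u)$, and separately by $B(D+u)$. Add to $D$ one element that is among the top $g+1$ in both rankings.
\item\label{st-bundle} A \emph{block} is a non-empty intersection of $D$ with a cell. Bucket the blocks $I$ by $A(I)$, and separately by $B(I)$. Merge blocks that share both buckets. The resulting sets are the \emph{bundles}.
\item For every union $P$ of bundles, including $\emptyset$ and $D$, create a child in which $P$ is accepted and $D\setminus P$ is rejected.
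\end{enumerate}
The element in Step \ref{st-pick} exists because any two $(g+1)$-subsets of a group intersect. Every step can be carried out with comparisons, since $A(T)\ge A(T')$ exactly when $f(X\cup T)\ge f(X\cup T')$, and likewise for $B$.

\subsubsection*{Phase$(X,Y,k,G)$:}
\begin{enumerate}
\item Start from a single branch with state $(X,Y)$, with $W=Y\setminus X$, and with nothing postponed.
\item Apply the draft. Then apply the mirrored draft to each child.
\item Repeat $R$ times: apply a round to every branch.
\item (Clean-up.) In every branch, go over the free elements that are not postponed, one at a time. Accept $u$ if $a_u>0$ in the current state, and reject it otherwise.
\item Return the states of all branches.
\end{enumerate}

\subsubsection*{Main algorithm:}
\begin{enumerate}
\item Let $k_\ell=\lceil200\ell^2/\epsilon\rceil$, $G_1=4$ and $G_{\ell+1}=\lfloor G_\ell^{3/2}\rfloor$. Let $\Lambda$ be the first index with $G_\Lambda\ge4m$.
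\item Start from the state $(\emptyset,M)$. For $\ell=1,\dots,\Lambda$, replace each current state $(X,Y)$ by the states returned by Phase$(X,Y,k_\ell,G_\ell)$.
\item By exhaustive search, return the best set $S$ such that $X\subseteq S\subseteq Y$ for some final state $(X,Y)$.
\end{enumerate}

\begin{theorem}\label{thm-main}
The algorithm makes $2^{\poly(1/\epsilon)}\cdot m$ comparisons and runs in time $2^{\poly(1/\epsilon)}\cdot\poly(m)$. For all $p,q\ge0$ with $p+q=1$, its output $S$ satisfies
$$f(S)\ \ge\ (2pq-\epsilon)f(OPT)+p^2f(\emptyset)+q^2f(M).$$
\end{theorem}
Theorem \ref{thm-intro} is the case $p=q=\frac12$.

\subsection{Proof of Theorem \ref{thm-main}}

We begin by counting comparisons, first in one phase and then in the whole algorithm.

\begin{lemma}\label{lem-phase}
A phase that starts with $n$ free elements returns at most $K$ states and makes at most $Kn\min(G,n)$ comparisons, where
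$$K=2^{O(k^9(\log k+\log\log G)^2)}.$$
Every returned state has at most $n/G+Ck^{13}\log^2(n+2)$ free elements, for an absolute constant $C\ge1$.
\end{lemma}
\begin{proof}
We have $r_{j+1}\ge(1+\eta)r_j$. Hence, when $N$ items are bucketed, for any $\tau\geq 0$ the number of non-empty buckets with $r_{j+1}>\tau$ is $O(\eta^{-1}\log(2+N/\max(\tau,1)))$. So the number of cells that are cut into groups in a round is at most
$$L=O\bigl(k^4\log^2(2+\min(n,4RG))\bigr).$$
There are at most $L$ blocks. Thus there are $O(k^4\log^2(2+L))=O(k^4(\log k+\log\log G)^2)$ bundles. Each draft creates $k$ children and there are $R=6k^5$ rounds, so the number of branches ever created is $2^{O(k^9(\log k+\log\log G)^2)}$.

The top $r$ of $N$ items can be found deterministically with $O(N)$ comparisons \cite{BFPRT}. To bucket $N$ items, split off the buckets one by one, starting from the last. This costs $O(N+\sum_{j:r_j<N}r_j)=O(N/\eta)$ comparisons. A round therefore costs $O(n/\eta+n\log g)=O(k^2n)$ comparisons per branch. A draft costs $O(kn\min(G,n))$ and a clean-up costs at most $n$. This proves the first statement.

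The free elements of a returned state are the postponed ones. The two drafts postpone at most $2k(\frac n{8kG}+1)=\frac n{4G}+2k$ elements. The rounds postpone at most $R(2t+2gL)=\frac n{2G}+O(k^{13}\log^2(n+2))$ elements.
\end{proof}

\begin{lemma}\label{lem-queries}
The algorithm makes $2^{\poly(1/\epsilon)}\cdot m$ comparisons and runs in time $2^{\poly(1/\epsilon)}\cdot\poly(m)$.
\end{lemma}
\begin{proof}
Since $G_\ell\ge4$, we have $G_\ell^{5/4}\le G_{\ell+1}\le G_\ell^{3/2}$. By induction,
$$\log G_\ell\ge2(5/4)^{\ell-1},\qquad \log\log G_\ell\le\ell,\qquad \prod_{i<\ell}G_i\ge G_\ell^2/16 .$$
Also $4m\le G_\Lambda\le(4m)^{3/2}$, and hence $\log(m+2)\le2^\Lambda$. For every constant $\gamma$ we have $(\ell/\epsilon)^\gamma\le\ell^{2\gamma}+\epsilon^{-2\gamma}$ and $\ell^{2\gamma}\le(5/4)^{\ell-1}+O(1)$. Therefore
\begin{equation}\label{eq-absorb}
2^{\poly(\ell/\epsilon)}\le2^{\poly(1/\epsilon)}\sqrt{G_\ell},
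\end{equation}
where the polynomial on the right depends only on the one on the left.

Let $n_\ell$ be the largest number of free elements in a state after $\ell-1$ phases. Let $E=Ck_\Lambda^{13}\log^2(m+2)$, and note that $E\leq 2^{\poly(\Lambda/\epsilon)}$. Lemma \ref{lem-phase} gives $n_{\ell+1}\le n_\ell/G_\ell+E$, so
\begin{equation}\label{eq-size}
n_\ell\le\frac m{\prod_{i<\ell}G_i}+2E\le\frac{16m}{G_\ell^2}+2E .
\end{equation}
In particular $n_\Lambda\le3E$. As $n_\Lambda\le m\le G_\Lambda$, one more application of Lemma \ref{lem-phase} gives
$$n_{\Lambda+1}\le1+Ck_\Lambda^{13}\log^2(3E+2)\leq\poly(\Lambda/\epsilon).$$

Let $N_\ell$ be the product of the numbers $K$ of the first $\ell$ phases. Then $N_\ell\leq 2^{\poly(\ell/\epsilon)}$. Phase $\ell$ costs at most $N_\ell\, n_\ell\min(G_\ell,n_\ell)$ comparisons over all states. By \eqref{eq-size}, either $n_\ell\le32m/G_\ell^2$ or $n_\ell\le4E$. So the total number of comparisons, including the exhaustive search, is at most
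$$\sum_{\ell\le\Lambda}N_\ell\cdot\frac{32m}{G_\ell}\ +\ \Bigl(16\Lambda N_\Lambda E^2+N_\Lambda2^{n_{\Lambda+1}}\Bigr).$$
By \eqref{eq-absorb}, the sum is at most $2^{\poly(1/\epsilon)}m\sum_\ell G_\ell^{-1/2}$, and this series converges. The expression in parentheses is at most $2^{\poly(\Lambda/\epsilon)}$, which by \eqref{eq-absorb} is at most $2^{\poly(1/\epsilon)}(4m)^{3/4}$. The same estimate bounds the number of branches and of final candidates. Each of these takes $\poly(m,1/\epsilon)$ time to process.
\end{proof}

The following lemma completes the proof of the theorem. We prove it in the rest of this section.

\begin{lemma}\label{lem-ratio}
For all $p,q\ge0$ with $p+q=1$, some final state $(X,Y)$ satisfies
$$\opt(X,Y)\ge(2pq-\epsilon)V+p^2f(\emptyset)+q^2f(M).$$
\end{lemma}

\subsection{Proof Overview}

Fix $p$ and $q$. They are used only in the analysis.

\begin{definition}
The \emph{potential} of a state is $\Phi(X,Y)=p^2f(X)+q^2f(Y)+2pq\cdot\opt(X,Y)$. The \emph{mass} of a branch is $c(W)$, computed in the state of that branch.
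\end{definition}

Submodularity gives $c_u\ge0$, so the mass is non-negative. We need one claim for each part of a phase. They are proved in Subsection \ref{sub-proofs}.

\begin{claim}\label{cl-draft}
After the two drafts, every branch has mass at most $2kV$. In at least one branch the potential has dropped by at most $V/k$.
\end{claim}

\begin{claim}[round lemma]\label{cl-round}
Apply a round to a branch of mass $\mu$. Every child has mass at most $(1-\frac1{6g})\mu$. For at least one child, the potential drops by at most $54\eta(\mu-\mu')$, where $\mu'$ is the mass of that child.
\end{claim}

\begin{claim}\label{cl-clean}
The clean-up of a branch of mass $\mu$ lowers the potential by at most $\mu$.
\end{claim}

\begin{proof}[Proof of Lemma \ref{lem-ratio}]
Within a phase, follow the branch provided by Claim \ref{cl-draft}, and then the children provided by Claim \ref{cl-round}. The losses of the rounds telescope to at most $54\eta\cdot2kV=108V/k$. After the last round the mass is at most
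$$2kV\cdot e^{-R/(6g)}=2ke^{-k}V\le2V/k .$$
Adding the losses of the drafts and the clean-up, the phase returns a state whose potential is at most $111V/k$ below that of its input. Now
$$\sum_\ell\frac{111}{k_\ell}\le\frac{111}{200}\cdot\frac{\pi^2}6\cdot\epsilon<\epsilon,$$
so some final state has $\Phi(X,Y)\ge\Phi(\emptyset,M)-\epsilon V$. Finally $\opt(X,Y)\ge\Phi(X,Y)$, because $f(X)$ and $f(Y)$ are at most $\opt(X,Y)$ and $p^2+q^2+2pq=1$.
\end{proof}

\subsection{Proofs}\label{sub-proofs}

It remains to prove Claims \ref{cl-draft}, \ref{cl-round} and \ref{cl-clean}. We first collect the inequalities that they use.

\subsubsection{Observations}

If $u$ is free and $X\subseteq Z\subseteq Y-u$, then submodularity gives
\begin{equation}\label{eq-marg}
-b_u\le f(Z+u)-f(Z)\le a_u .
\end{equation}
Also, $a_u$ and $b_u$ can only decrease when other elements are accepted or rejected.

The function $A$ is submodular and $A(\emptyset)=0$. Hence $a(T)-A(T)$ is non-negative, and it is superadditive on disjoint sets. So for disjoint subsets $T_1,\dots,T_r$ of a set $D$ of free elements,
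\begin{equation}\label{eq-gap}
\sum_i\bigl(a(T_i)-A(T_i)\bigr)\le a(D)-A(D).
\end{equation}
The same holds for $b$ and $B$.

Let $P$ and $Q$ be disjoint sets of free elements. Turn $S^*$ into $(S^*\cup P)\setminus Q$ one element at a time, and apply \eqref{eq-marg} at each step. The resulting set lies between $X\cup P$ and $Y\setminus Q$, so
\begin{equation}\label{eq-move}
\Phi(X\cup P,Y\setminus Q)-\Phi(X,Y)\ \ge\ p^2A(P)+q^2B(Q)-2pq\bigl(b(P\setminus S^*)+a(Q\cap S^*)\bigr).
\end{equation}

The next claim is the standard property of Birg\'e's partition.

\begin{claim}\label{cl-width}
Give the item of rank $i$ a value $x_i$, where $x_1\ge\dots\ge x_N\ge0$. Define the \emph{width} of an item as the largest value in its bucket minus the smallest. Then the widths of all items sum to at most $2\eta\sum_ix_i$.
\end{claim}
\begin{proof}
A bucket with one item contributes nothing. If bucket $j$ has $z\ge2$ items, then $z\le2(z-1)\le2\eta r_j$. Each of its items has width $\sum_i(x_i-x_{i+1})$, where the sum is over the $i$ such that ranks $i$ and $i+1$ both lie in the bucket. All these $i$ exceed $r_j$. So the total is at most $2\eta\sum_{i<N}i(x_i-x_{i+1})\le2\eta\sum_ix_i$.
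\end{proof}

Last, we make the warm-up calculation robust. For a set $J$ of free elements, define
$$\sigma_{\rm acc}(J)=p^2a(J)-2pq\,b(J\setminus S^*),\qquad \sigma_{\rm rej}(J)=q^2b(J)-2pq\,a(J\cap S^*).$$

\begin{claim}\label{cl-dir}
For all $x,y\ge0$ and all numbers $\lambda_u\ge0$,
$$\max\bigl(\sigma_{\rm acc}(J),\sigma_{\rm rej}(J)\bigr)\ge-\sum_{u\in J}\bigl(|a_u-\lambda_ux|+|b_u-\lambda_uy|\bigr).$$
\end{claim}
\begin{proof}
Replace every $(a_u,b_u)$ by $(\lambda_ux,\lambda_uy)$ in the two definitions, and call the results $\sigma'_{\rm acc}$ and $\sigma'_{\rm rej}$. All coefficients have absolute value at most $1$, so each quantity changes by at most the sum in the claim. It suffices to show that one of the new quantities is non-negative. If $x=y=0$, both are zero. Otherwise this follows from
$$x\sigma'_{\rm acc}+y\sigma'_{\rm rej}=\lambda(J)\,(px-qy)^2\ge0 .\qedhere$$
\end{proof}

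\subsubsection{Proof of Claim \ref{cl-draft}}

Consider the first draft and fix a player $j$. The \emph{gain} of one of its turns is the increase of $f(X\cup D_j)$ in that turn. It equals the positive part of the largest marginal value, with respect to the current $X\cup D_j$, of an element still in the pile. The gains of $j$ sum to $f(X\cup D_j)-f(X)\le V$.

Let $u$ be active in child $j$. Then $u$ was not among the first $k$ elements drawn from its pile. So one of the $k$ turns just before $u$ was drawn is a turn of $j$ on the same pile, and $u$ was available in that turn. Marginal values only decrease, so in child $j$ the number $a_u^+$ is at most the gain of that turn. Each turn is charged in this way by at most $k$ elements. Hence $\sum_{u\in W}a_u^+\le kV$ in child $j$.

The sets $D_1,\dots,D_k$ are disjoint. By submodularity and non-negativity,
$$\sum_j\bigl(f(S^*\cup D_j)-f(S^*)\bigr)\ge f\Bigl(S^*\cup\bigcup_jD_j\Bigr)-f(S^*)\ge-V .$$
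Thus $\opt(X\cup D_j,Y)\ge\opt(X,Y)-V/k$ for some $j$. Since $f(X\cup D_j)\ge f(X)$ and $2pq\le\frac12$, the potential of this child drops by at most $V/(2k)$.

The mirrored draft is the draft for the non-negative submodular function $T\mapsto f(M\setminus T)$ and the state $(M\setminus Y,M\setminus X)$. So each of its children has $\sum_{u\in W}b_u^+\le kV$, and one of them loses at most a further $V/(2k)$. The mirrored draft does not change the numbers $a_u$, and it only shrinks $W$. The claim follows. \qed

\subsubsection{Proof of Claim \ref{cl-round} (round lemma)}

Here $a,b,c,A,B$ and $S^*$ refer to the state before the round. After Step \ref{st-sign}, every active element has $a_u,b_u>0$, and the mass is still at most $\mu$. Let $w^a_u$ and $w^b_u$ be the widths of $u$ in the two bucketings of Step \ref{st-cell}, and let $w_u=w^a_u+w^b_u$. If $u$ and $v$ lie in the same cell, then
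\begin{equation}\label{eq-cell}
|a_u-a_v|+|b_u-b_v|\le w_u=w_v .
\end{equation}
Let $U$ be the union of the groups, and let $h=2g+1$. The active set of every child is $U\setminus D$.

\paragraph{The mass decreases.} Claim \ref{cl-width} gives $w(U)\le2\eta\mu\le\mu/2$. The set $D$ contains one element of each group. So \eqref{eq-cell} gives $h\cdot w(D)=w(U)$ and $|h\cdot c(D)-c(U)|\le w(U)$. Since $c(U)\le\mu$ and $2g\le h\le3g$, we obtain
\begin{equation}\label{eq-small}
w(D)\le\frac{\eta\mu}g,\qquad c(D)\le\frac\mu g,
\end{equation}
and
\begin{equation}\label{eq-progress}
c(U\setminus D)\le\Bigl(1-\frac1h\Bigr)c(U)+\frac\mu{2h}\le\Bigl(1-\frac1{6g}\Bigr)\mu .
\end{equation}
Every child has mass at most $c(U\setminus D)$, which proves the first part of the claim.

\paragraph{How far $D$ is from additive.} For $v\in U\setminus D$, let $\delta_v=a_v-(A(D+v)-A(D))\ge0$. This is the amount by which $a_v$ falls if all of $D$ is accepted. Let $\Delta_A=\delta(U\setminus D)$, and define $\Delta_B$ in the same way from $b$ and $B$.

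Suppose that Step \ref{st-pick} picked $u$ from the group $\Gamma$, and let $D_u$ be the set of earlier picks. For $v\in\Gamma$, write $a'_v=A(D_u+v)-A(D_u)$. At least $g$ elements $v\in\Gamma-u$ have $a'_v\le a'_u$. For each of them,
$$a_u-a'_u\le(a_u-a_v)+(a_v-a'_v)\le w^a_u+\delta_v,$$
where the last step uses $D_u\subseteq D$ and submodularity. Averaging over these $v$ gives $a_u-a'_u\le w^a_u+\delta(\Gamma-u)/g$. We now sum over the groups. The numbers $a'_u$ of the picked elements telescope to $A(D)$, so $a(D)-A(D)\le w^a(D)+\Delta_A/g$. The same argument applies to $B$. With \eqref{eq-small}, this yields
\begin{equation}\label{eq-defect}
d:=\bigl(a(D)-A(D)\bigr)+\bigl(b(D)-B(D)\bigr)\le\frac{\eta\mu+\Delta_A+\Delta_B}g .
\end{equation}

\paragraph{Case 1: $\max(\Delta_A,\Delta_B)\ge\eta\mu$.} Suppose that $\Delta_A\ge\eta\mu$, and take the child that accepts all of $D$. Its mass is $\mu'=c(U\setminus D)-\Delta_A\le\mu-\eta\mu$. By \eqref{eq-marg}, $A(D)\ge-b(D)$. So by \eqref{eq-move} and \eqref{eq-small}, the potential drops by at most
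$$(p^2+2pq)\,b(D)\le c(D)\le\frac\mu g=\eta^2\mu\le\eta(\mu-\mu').$$
If $\Delta_B\ge\eta\mu$, the symmetric argument applies to the child that rejects all of $D$.

\paragraph{Case 2: $\max(\Delta_A,\Delta_B)<\eta\mu$.} Now $d\le3\eta\mu/g$ by \eqref{eq-defect}. For a bundle $J$, let $x_J$ and $y_J$ be the minima of $A(I)^+$ and of $B(I)^+$ over the blocks $I\subseteq J$. For an element $u$ of a block $I\subseteq J$, let
$$\rho_u=\Bigl|a_u-\frac{x_J}{|I|}\Bigr|+\Bigl|b_u-\frac{y_J}{|I|}\Bigr| .$$
We show that $\rho(D)$ is small. By \eqref{eq-cell}, the pair $(a_u,b_u)$ is within $\ell_1$-distance $w_u$ of the block average $(a(I),b(I))/|I|$. Moreover $x_J\le A(I)^+\le a(I)$ and $y_J\le B(I)^+\le b(I)$. Therefore
$$\rho(I)\le w(I)+\bigl[a(I)-A(I)^++b(I)-B(I)^+\bigr]+\bigl[A(I)^+-x_J+B(I)^+-y_J\bigr].$$
Sum this over all blocks. By \eqref{eq-gap}, the first brackets contribute at most $d$. The values $A(I)^+$ and $B(I)^+$ are non-negative and are non-increasing along the respective rankings of Step \ref{st-bundle}. Hence Claim \ref{cl-width} applies to them, and the second brackets contribute at most $2\eta\sum_I(A(I)^++B(I)^+)\le2\eta\,c(D)$. By \eqref{eq-small},
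$$\rho(D)\le w(D)+d+2\eta\,c(D)\le\frac{6\eta\mu}g .$$

Let $P$ be the union of the bundles with $\sigma_{\rm acc}(J)\ge\sigma_{\rm rej}(J)$, and let $Q=D\setminus P$. Take the child that accepts $P$ and rejects $Q$. By \eqref{eq-gap}, $p^2A(P)+q^2B(Q)\ge p^2a(P)+q^2b(Q)-d$. So by \eqref{eq-move}, the potential changes by at least
$$\sum_J\max\bigl(\sigma_{\rm acc}(J),\sigma_{\rm rej}(J)\bigr)-d\ \ge\ -\rho(D)-d\ \ge\ -\frac{9\eta\mu}g .$$
The first inequality is Claim \ref{cl-dir}, applied to each bundle $J$ with $(x,y)=(x_J,y_J)$ and with $\lambda_u=1/|I|$ for $u\in I$. Finally, \eqref{eq-progress} gives $\mu/g\le6(\mu-\mu')$, so the drop is at most $54\eta(\mu-\mu')$. \qed

\subsubsection{Proof of Claim \ref{cl-clean}}

Consider the moment at which $u$ is decided, and apply \eqref{eq-move} to the current state. If $a_u\le0$, then $b_u\ge-a_u\ge0$, and rejecting $u$ loses nothing. If $a_u>0$, then accepting $u$ loses at most $b_u^+$, and $b_u^+\le c_u$.

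An element deleted in Step \ref{st-sign} of some round still has $a_u\le0$ or $b_u\le0$, so it causes no loss. Every other element handled by the clean-up was active when the clean-up began, and its $c_u$ has not grown since. So the total loss is at most $\mu$. \qed

\section{A Matching Lower Bound}\label{sec-lower}

Li, Feldman, Kazemi and Karbasi \cite{LFKK} showed by an information-theoretic argument that any constant ratio above $\frac14$ requires $\Omega(m/\log m)$ value queries. For comparisons, an argument of the same kind loses no logarithm. We include it for completeness.

\begin{theorem}
Fix $0<\gamma\le\frac14$. Suppose that a randomized algorithm always makes at most $N$ comparisons, and that it returns a set of expected value at least $(\frac14+\gamma)f(OPT)$ for every non-negative submodular $f$. Then $N=\Omega(m)$.
\end{theorem}
\begin{proof}
Choose $Z\subseteq M$ uniformly at random, and let $f_Z(S)=|S\cap Z|\cdot|M\setminus(S\cup Z)|$. This is the cut function of the digraph with all arcs from $Z$ to $M\setminus Z$, so it is non-negative and submodular. Its maximum is $|Z|(m-|Z|)$, whose expectation is $m(m-1)/4$. Fix the random bits of the algorithm so that its expected value over $Z$ is at least $(\frac14+\gamma)m(m-1)/4$. The algorithm now has at most $2^N$ possible outputs.

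For a fixed $S$, the sum $z$ of the two factors of $f_Z(S)$ is binomial with parameters $m$ and $\frac12$, and $f_Z(S)\le z^2/4$. By Hoeffding's inequality, $z>(1+\gamma)m/2$ with probability at most $e^{-\gamma^2m/2}$. Taking a union bound over the outputs and dividing by $m^2/4$, we get
$$\Bigl(\frac14+\gamma\Bigr)\Bigl(1-\frac1m\Bigr)\le\frac{(1+\gamma)^2}4+2^Ne^{-\gamma^2m/2}.$$
Hence $2^N\ge(\frac\gamma4-\frac1m)\,e^{\gamma^2m/2}$.
\end{proof}

\end{document}
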